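# The Number of Test Points for Generalized Vector Quasivariational Inequality Problems with Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate solution of a generalized vector quasivariational inequality must have one operator that passes a test at every point of the constraint set. We ask how many points must be tested at a time to recover the gap function within relative error ε, measured against a bound on the data. The constraint sets are convex, and the sets of operators are compact and convex. If the base of the dual ordering cone has finite dimension d ≥ 1, the worst-case number over all decision spaces lies between $(80\varepsilon)^{-2d}$ and $(c\log(d+1)/\varepsilon)^{2d}$, with one absolute constant c for all cones. For Lorentz cones the logarithm can be deleted. For orthants and semidefinite cones the number is $2^{\Theta(d)}$ at each fixed small ε. Finite testing preserves the Levitin-Polyak well-posedness of all uniformly bounded problems of this kind if and only if d is finite.

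## 1. Introduction

A problem is well-posed when its approximate solutions are forced to approach exact ones. This idea is due to Tykhonov [1], and Levitin and Polyak [2] allowed the approximate solutions to violate the constraints slightly. Versions with functional constraints have been developed for optimization problems [3], generalized quasivariational inequalities [4], and generalized vector variational inequalities [5]. Peng and Liu [6] treated the generalized vector quasivariational inequality problem (GVQVI). They described its Levitin-Polyak (LP) well-posedness through a gap function f and through the noncompactness of approximating solution sets.

In [6], an approximate solution x needs a single operator z ∈ T(x) that works for all test points w ∈ S(x). The weak formulation of a vector inequality lets z depend on w (see [7, 8]). Between the two lies the requirement that *any N test points have a common operator*, which has its own gap function $f_N\le f$. The results of [6] become stronger if they hold for this larger supply of approximate solutions. For convex values, N = 1 suffices when the problem is scalar or T is single-valued. The question therefore arises from combining several criteria with a set-valued operator.

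The closest quantitative work concerns finite adaptability in robust optimization, introduced by Bertsimas and Caramanis [9], where N decisions are prepared before a scenario is revealed. Convergence as N → ∞ under a continuity assumption was proved in [10]. Bounds on the number of decisions appear in [11, 12], and negative results in [13, 14]. Rezaei, Wei, and Han [15] recently obtained the rate $O(N^{-\alpha/n})$ for n-dimensional scenarios under a Hölder condition. These upper bounds depend on the dimension of the scenarios or the decisions. Helly theorems without dimension [16] concern convex sets, whereas the operators passing a vector test form a nonconvex set.

We estimate the least number $N_C(\varepsilon)$ for which $f-f_N\le\varepsilon L$ in every convex-valued problem with ordering cone C, compact sets of operators, and data bounded by L. Let d be the dimension of the base of the dual cone, so that d = m − 1 for m criteria. Our aim is an estimate that stays accurate as d grows. For every cone with 1 ≤ d < ∞ and every 0 < ε ≤ 1, we prove that

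$$\left(\frac1{80\varepsilon}\right)^{2d}\le N_C(\varepsilon)\le\left(\frac{c\log(d+1)}{\varepsilon}\right)^{2d}.\tag{1.1}$$

The exponent is twice the dimension of the set of weights, and the shape of the cone affects the attainable accuracy by at most a logarithmic factor. For orthants, Lorentz cones, and semidefinite cones, we also show that $\log N_C(\varepsilon)$ has exact order $d\log(1/\varepsilon)$, uniformly in d and ε ≤ 1/160.

Section 2 contains the definitions and auxiliary estimates. Section 3 proves the bounds. In Section 4, we determine the cones for which finite testing preserves LP well-posedness.

## 2. Preliminaries

Let X be a normed space, Z a metric space, and Y a Hausdorff locally convex space. Fix a closed convex cone C ≠ Y and a point e ∈ int C. The space $\mathcal L(X,Y)$ of continuous linear operators carries a Hausdorff vector topology in which each evaluation $z\mapsto\langle z,x\rangle$ is continuous.

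The data are nonempty closed sets $X_1\subset X$ and K ⊂ Z, a continuous map $g:X_1\to Z$, and maps $S:X_1\to2^{X_1}$ and $T:X_1\to2^{\mathcal L(X,Y)}$ with nonempty values. Assume that $X_0=g^{-1}(K)$ is nonempty. The problem asks for $x\in X_0$ and z ∈ T(x) such that

$$x\in S(x),\qquad\langle z,w-x\rangle\notin-\operatorname{int}C\quad\forall w\in S(x).\tag{GVQVI}$$

The set of such x is written $\bar X$. We call the problem *convex* if every S(x) is convex and every T(x) is compact and convex.

**Definition 2.1.** Let ε ≥ 0 and N ∈ {1, 2, …, ∞}. A point $x\in X_1$ *passes the (N, ε)-test* if x ∈ S(x) and, for each nonempty W ⊂ S(x) with at most N elements, there is z ∈ T(x) such that

$$\langle z,w-x\rangle+\varepsilon e\notin-\operatorname{int}C\quad\forall w\in W.\tag{2.1}$$

For N = ∞, the size of W is unrestricted. Among the points passing this test, $\Omega_1^N(\varepsilon)$ consists of those with $\operatorname{dist}(x,X_0)\le\varepsilon$, and $\Omega_2^N(\varepsilon)$ of those with $\operatorname{dist}(g(x),K)\le\varepsilon$.

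**Definition 2.2.** Fix i ∈ {1, 2}. The problem is *LP well-posed* if $\bar X\ne\emptyset$ and every sequence $x_n\in\Omega_i^\infty(\varepsilon_n)$ with $\varepsilon_n\to0$ has a subsequence converging to a point of $\bar X$. It is *finitely tested LP well-posed* if the same holds for $x_n\in\Omega_i^{N_n}(\varepsilon_n)$, whenever $N_n\to\infty$. It is *N-tested LP well-posed* if the same holds with $N_n=N$ for all n.

**Remark 2.3.** The sets $\Omega_i^\infty(\varepsilon)$ are those of [6]. The cases i = 1 and i = 2 give its type I and generalized type I notions. The type II notions coincide with these, because the additional condition (2.6) of [6] is satisfied by $w(n,z)=x_n$. Everything below holds for both values of i.

Put

$$B=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\},\qquad\omega(y)=\min_{\lambda\in B}\lambda(y),\qquad d=\dim B.$$

The set B is convex and weak* compact. The function ω is continuous, and ω(y) > 0 exactly when y ∈ int C. For x ∈ S(x), define

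$$f(x)=\inf_{z\in T(x)}\sup_{w\in S(x)}\omega(\langle z,x-w\rangle),\qquad f_N(x)=\sup_{\substack{W\subset S(x)\\1\le|W|\le N}}\ \inf_{z\in T(x)}\max_{w\in W}\omega(\langle z,x-w\rangle).\tag{2.2}$$

Here f is the gap function of [6], and we set $f_\infty=f$. Let

$$L(x)=\sup\{|\lambda(\langle z,x-w\rangle)|:\lambda\in B,\ z\in T(x),\ w\in S(x)\}.$$

The problem is *uniformly bounded* by L if L(x) ≤ L whenever x ∈ S(x).

**Lemma 2.4.** *Let T(x) be compact and x ∈ S(x). Then $0\le f_1(x)\le f_2(x)\le\dots\le f(x)\le L(x)$. Moreover, x passes the (N, ε)-test if and only if $f_N(x)\le\varepsilon$.*

*Proof.* The choice W = {x} gives $f_1(x)\ge0$, and the other inequalities are immediate. Condition (2.1) says that $\sup_{w\in W}\omega(\langle z,x-w\rangle)\le\varepsilon$. This supremum is lower semicontinuous in z, so it attains its minimum on T(x). □

**Definition 2.5.** For 0 < ε ≤ 1, let $N_C(\varepsilon)$ be the least N such that

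$$f(x)-f_N(x)\le\varepsilon L(x)$$

for every convex problem with the given C and e, on any normed space, and every x ∈ S(x) with L(x) < ∞.

**Remark 2.6.** If d = 0, the minimax theorem [19] gives $f_1=f$, so $N_C(\varepsilon)=1$. Even then, both convexity assumptions are needed. To see this, take x = 0 in $\mathbb R^n$, with unit vectors $e_j$.

(i) If $T(0)=\{e_1,\dots,e_n\}$ and $-S(0)=\operatorname{conv}\{0,e_1,\dots,e_n\}$, then f(0) = 1 and $f_N(0)\le N/n$.

(ii) If $T(0)=\{z\in[0,1]^n:\sum z_j=n/2\}$ and $-S(0)=\{0,e_1,\dots,e_n\}$, then f(0) = 1/2 and $f_N(0)=0$ for N ≤ n/2.

Until the end of Section 3, assume 1 ≤ d < ∞. Identify the affine hull of B with $\mathbb R^d$, placing the origin at the Santaló point of B. Thus 0 ∈ int B, and the polar body B° has barycenter 0. We regard y ∈ Y as the affine function y(λ) = λ(y). Every affine function on $\mathbb R^d$ arises in this way, and we fix a linear choice of representatives in Y.

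Set

$$D=B-B,\qquad U=D^\circ.$$

These are the unit balls of mutually dual norms $|\cdot|_D$ and $|\cdot|_U$. The letters γ and γ′ denote independent standard Gaussian vectors, and c denotes absolute constants.

Call θ ≥ 1 *admissible* if, in some linear coordinates on $\mathbb R^d$,

$$\mathbb E|\gamma|_D\le\theta d\,\operatorname{vol}(U)^{1/d}.\tag{2.3}$$

Call κ ≥ 1 *admissible* if, for every k and every Borel map $v:\mathbb R^k\to U$,

$$\mathbb E\Big|\sum_{j=1}^k\gamma'_j\,\mathbb E[\gamma_jv(\gamma)]\Big|_U\le\kappa.\tag{2.4}$$

We use the following known results.

**(F1)** The Rogers-Shephard and Blaschke-Santaló inequalities [20] give $\operatorname{vol}D\le4^d\operatorname{vol}B$ and $\operatorname{vol}D\cdot\operatorname{vol}U\le(17.1/d)^d$.

**(F2)** If a convex body $A\subset\mathbb R^d$ has barycenter 0, then $\operatorname{vol}(A\cap-A)\ge2^{-d}\operatorname{vol}A$ (Milman and Pajor [21]).

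**(F3)** By Pisier's K-convexity estimate, (2.4) holds with κ = c log(d+1). Combined with the theorem of Figiel and Tomczak-Jaegermann, that estimate also gives coordinates in which $\mathbb E|\gamma|_D\,\mathbb E|\gamma|_U\le cd\log(d+1)$. See [22, Chapters 2 and 3].

**(F4)** A continuous map $G:3D\to\mathbb R^d$ with G(λ)·λ > 0 on the boundary has a zero. This follows from the Brouwer degree.

**(F5)** A subset of a ball of radius R in a d-dimensional normed space contains a δ-net with at most $(1+2R/\delta)^d$ points.

**Lemma 2.7.** *The following values are admissible:*

*(i) θ = κ = c log(d+1) for every cone;*

*(ii) θ = 1 and $\kappa=2\sqrt{2\log(2d)}$ for $\mathbb R^{d+1}_+$;*

*(iii) θ = κ = 1 for the Lorentz cone;*

*(iv) θ = c for the cone of real positive semidefinite r × r matrices, r ≥ 2.*

*Proof.* (i) Put $\ell=\mathbb E|\gamma|_U$. The set 2ℓU has Gaussian measure at least 1/2, and the Gaussian density is at most $(2\pi)^{-d/2}$. Hence $\operatorname{vol}(U)^{1/d}\ge1/(2\ell)$. Therefore (2.3) holds whenever

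$$\theta\ge2\,\mathbb E|\gamma|_D\,\mathbb E|\gamma|_U/d.\tag{2.5}$$

Now apply (F3).

The remaining cones are homogeneous, so we may use their usual order units e.

(ii) Use the first d barycentric coordinates on the simplex B. Then $|y|_U=\max(0,y_1,\dots,y_d)-\min(0,y_1,\dots,y_d)$. Thus $[0,1]^d\subset U\subset[-1,1]^d$, which gives (2.3) with θ = 1. By Bessel's inequality, each coordinate of the sum in (2.4) is a centered Gaussian variable of variance at most 1. The expected maximum of their absolute values is at most $\sqrt{2\log(2d)}$, and $|y|_U\le2\|y\|_\infty$.

(iii) Here U is the Euclidean ball of radius 1/2. It contains a cube of side $d^{-1/2}$, and $\mathbb E|\gamma|_D\le\sqrt d/2$. This gives (2.3). Bessel's inequality gives (2.4).

(iv) Use the Frobenius inner product on the traceless symmetric matrices. Then $|y|_U$ is the difference between the extreme eigenvalues of y. The standard estimate for Gaussian matrices gives $\mathbb E|\gamma|_U\le c\sqrt r$. Elements of U have Frobenius norm at most $\sqrt r$, so $\mathbb E|\gamma|_D\le\sqrt{rd}$. Since d ≥ r²/2, the claim follows from (2.5). □

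The next lemma controls the effect of rounding. Its first step is the Gaussian rotation argument of Maurey and Pisier [23]. Its second is a comparison of experiments in the sense of Blackwell [24].

**Lemma 2.8.** *Let κ be admissible, let $u:\mathbb R^k\to U$ be Borel, and put $F(a)=\mathbb Eu(a+\gamma)$. If σ is uniform on $\{-1,1\}^k$ and 0 < t ≤ 1/6, then*

$$\mathbb E|F(t\sigma)-F(-t\sigma)|_U\le12\kappa t.$$

*Proof.* Put ρ = 3t. For a Borel map $v:\mathbb R^k\to U$, let $V(a)=\mathbb Ev(\rho a+\sqrt{1-\rho^2}\,\gamma)$. Differentiating the Gaussian kernel and applying (2.4) gives

$$\mathbb E|V'(a)\gamma'|_U\le\kappa\rho/\sqrt{1-\rho^2}\qquad\text{for every }a.$$

Along the path γ cos s + γ′ sin s, for 0 ≤ s ≤ π/2, position and velocity are independent standard Gaussian vectors. Integrating along this path, we obtain

$$\mathbb E|V(\gamma)-\mathbb EV(\gamma)|_U\le\mathbb E|V(\gamma)-V(\gamma')|_U\le\frac\pi2\frac{\kappa\rho}{\sqrt{1-\rho^2}}\le6\kappa t.\tag{2.6}$$

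We next construct a coupling in one coordinate. Let ζ = tσ + γ, with σ and γ independent, so that $\mathbb E[\sigma\mid\zeta]=\tanh(t\zeta)$. Let a and b be standard Gaussian variables, jointly Gaussian with correlation ρ. Let h be the increasing odd function for which h(b) has the law of ζ.

The density of ζ/2, divided by that of b, is proportional to $\cosh(2ts)\exp(-3s^2/2)$. This decreases in |s|. Thus |ζ|/2 is stochastically smaller than |b|, and h(s) ≤ 2s for s ≥ 0. Consequently, for s > 0,

$$\beta(s):=\mathbb E[\operatorname{sgn}a\mid b=s]=\operatorname{erf}\frac{\rho s}{\sqrt{2(1-\rho^2)}}\ge\tanh(2ts)\ge\tanh(th(s)).$$

Here we used erf ≥ tanh on [0, ∞). Indeed, their difference vanishes at 0 and ∞, and the ratio of their derivatives is decreasing.

We may therefore choose a random sign χ, conditionally independent of a given b, with conditional mean tanh(th(b))/β(b). The pair (sgn a, χh(b)) then has the law of (σ, ζ). To check this, note that both laws are invariant under a simultaneous change of sign, and that their second components have equally distributed absolute values. Given that this absolute value is s, the product of the two signs has mean tanh(ts) in both cases.

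Apply the coupling independently in all k coordinates. Write σ = sgn a and $\zeta=(\chi_jh(b_j))_j$, and put $v(b)=\mathbb E[u(\zeta)\mid b]\in U$. Then

$$F(t\sigma)=\mathbb E[u(\zeta)\mid\sigma]=\mathbb E[V(a)\mid\sigma].$$

Jensen's inequality and (2.6) give $\mathbb E|F(t\sigma)-\mathbb EV(a)|_U\le6\kappa t$. The same bound holds for −σ, and the triangle inequality finishes the proof. □

## 3. Lower and Upper Bounds for the Number of Test Points of (GVQVI)

The lower bound comes from operators that conceal both a weight and a slope. A successful test point has to approximate both.

**Lemma 3.1.** *Let 0 < δ ≤ 1. There are a compact convex set P in a Euclidean space E and a finite-dimensional compact convex set $\mathcal H$ of affine maps E → Y such that:*

*(i) |H(q)(λ)| ≤ 2 for all $H\in\mathcal H$, q ∈ P, and λ ∈ B;*

*(ii) $\min_{H\in\mathcal H}\max_{q\in P}\omega(H(q))=\delta/2$;*

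*(iii) if $N<(16\delta)^{-2d}$ and $q_1,\dots,q_N\in P$, then some $H\in\mathcal H$ satisfies $\omega(H(q_l))\le0$ for all l.*

*Proof.* Choose a maximal set $\tau_1,\dots,\tau_J\in B/2$ with mutual $|\cdot|_D$-distances at least 4δ. The sets $\tau_j+4\delta D$ cover B/2. Also $U\supset\frac12(B^\circ\cap-B^\circ)$. Hence (F1) and (F2) give

$$J\ge(32\delta)^{-d},\qquad\operatorname{vol}U\ge4^{-d}\operatorname{vol}B^\circ.\tag{3.1}$$

Let P consist of all $q=(p,y_1,\dots,y_J)$, where p is a probability vector in $\mathbb R^J$ and each $y_j\in U$. For j ≤ J and a ∈ U/2, define

$$H_{j,a}(q)(\lambda)=(y_j-a)\cdot(\lambda-\tau_j)+\delta\left(p_j-\tfrac12\right).\tag{3.2}$$

Let $\mathcal H$ be the convex hull of these maps. Since $\lambda-\tau_j\in D$, assertion (i) holds.

(ii) Fix λ ∈ B. At most one index j satisfies $|\lambda-\tau_j|_D<2\delta$. Put all the mass of p on this index, or on any index if there is none. For every j, choose $y_j\in U$ with $y_j\cdot(\lambda-\tau_j)=|\lambda-\tau_j|_D$. Then, for all j and a,

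$$H_{j,a}(q)(\lambda)\ge\tfrac12|\lambda-\tau_j|_D+\delta\left(p_j-\tfrac12\right)\ge\delta/2.$$

The inequality extends to every $H\in\mathcal H$. For fixed H, the minimax theorem on P × B now gives $\max_q\omega(H(q))\ge\delta/2$. Evaluating (3.2) at $\tau_j$ shows that equality holds for $H_{j,a}$.

(iii) Suppose that $\omega(H_{j,a}(q))>0$. Evaluation at $\tau_j$ gives $p_j>1/2$, so q determines j. Moreover,

$$(a-y_j)\cdot(\lambda-\tau_j)<\delta/2\qquad\forall\lambda\in B.$$

Since $B-\tau_j\supset B/2$, we get $a\in y_j+\delta B^\circ$.

Give the pairs (j, a) the product of counting measure and volume. A single q thus excludes a set of pairs of measure at most $\delta^d\operatorname{vol}B^\circ$. By (3.1), the set of all pairs has measure

$$J\operatorname{vol}(U/2)\ge(256\delta)^{-d}\operatorname{vol}B^\circ.$$

Fewer than $(16\delta)^{-2d}$ points cannot exclude them all. □

**Proposition 3.2.** *For 0 < δ ≤ 1, there is a convex problem on a Euclidean space, uniformly bounded by 3 and with continuous compact-valued S and T, such that:*

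*(i) $X_0$ is the unit ball, $f(x)=\min\{1,\|x\|\}$, and the problem is LP well-posed with $\bar X=\{0\}$;*

*(ii) $f_N(x)=0$ whenever $\|x\|\le\delta/2$ and $N<(16\delta)^{-2d}$;*

*(iii) L(x) ≤ 2 when $\|x\|=\delta/2$.*

*Proof.* Take P and $\mathcal H$ from Lemma 3.1. Set $X_1=X=\mathbb R\times E$, $g(x)=\|x\|$, K = [0, 1], and $\phi(x)=\min\{1,\|x\|\}$. Define linear operators $z_0$ and $z_H$ by

$$\langle z_0,(1,q)\rangle=e,\qquad\langle z_H,(1,q)\rangle=H(q)-\tfrac\delta2e\qquad(q\in E).$$

Put

$$S(x)=x-\{t(1,q):0\le t\le1,\ q\in P\},\qquad T(x)=\{\phi(x)z_0+z_H:H\in\mathcal H\}.$$

For w = x − t(1, q) and $z=\phi(x)z_0+z_H$, we have

$$\langle z,x-w\rangle=t\left[H(q)+\left(\phi(x)-\tfrac\delta2\right)e\right].\tag{3.3}$$

Lemma 3.1(ii) gives f = φ, and (i) follows by Lemma 2.4. Lemma 3.1(iii) gives (ii). Lemma 3.1(i) gives both bounds on L(x). □

We turn to the upper bounds. The starting point, choosing an optimal test point for each weight and combining these points, goes back to Blackwell's approachability theorem [17]. Related fixed point arguments are used by Foster and Hart [18]. The task here is to reduce the resulting family to few points, with constants controlled in d.

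In the next three statements, fix a convex problem, a point x ∈ S(x), and admissible θ and κ. By homogeneity, we may assume L(x) ≤ 1. Let 0 < ε ≤ 1 and δ = ε/12. Rescale the coordinates in (2.3) so that $\mathbb E|\gamma|_D=1$. Then (F1) gives

$$\operatorname{vol}U\ge(\theta d)^{-d},\qquad\operatorname{vol}(3D)\le(52\theta)^d.\tag{3.4}$$

**Lemma 3.3.** *There are a map $w:\mathbb R^d\to S(x)$ and Borel maps $u_z:\mathbb R^d\to6U$, for z ∈ T(x), such that $G_z(\lambda)=\mathbb Eu_z(\lambda+\delta\gamma)$ has the following properties:*

*(i) $G_z(\lambda)\cdot\lambda\ge2|\lambda|_D-4$ for all λ;*

*(ii) if $|G_z(\lambda)|_U\le3\delta$, then λ ∈ 3D and $\omega(\langle z,x-w(\lambda)\rangle)\ge f(x)-\varepsilon$;*

*(iii) for some $M\le(3/\delta)^d$, the set T(x) splits into at most $(5/\delta)^{dM}$ classes, with $\sup_\lambda|G_z(\lambda)-G_{z'}(\lambda)|_U\le2\delta$ whenever z and z′ are in the same class.*

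*Proof.* Choose a δ-net $\lambda_1,\dots,\lambda_M$ of B for $|\cdot|_D$, with $M\le(3/\delta)^d$. The minimax theorem [19] gives

$$\sup_{w\in S(x)}\min_{z\in T(x)}\langle z,x-w\rangle(\lambda_j)=\min_{z\in T(x)}\sup_{w\in S(x)}\langle z,x-w\rangle(\lambda_j)\ge f(x).$$

Hence there are $w_j\in S(x)$ such that the affine functions $\varphi_{z,j}=\langle z,x-w_j\rangle$ satisfy

$$\varphi_{z,j}(\lambda_j)\ge f(x)-\delta\qquad\forall z\in T(x).$$

Their gradients belong to 2U, because L(x) ≤ 1.

For $v\in\mathbb R^d$, let j(v) be the first index of a nearest net point, and let r(v) be the $|\cdot|_D$-distance from v to B. The function r is convex and its subgradients belong to U. Let n(v) be its subgradient of least Euclidean norm. Define

$$w(\lambda)=\mathbb E\,w_{j(\lambda+\delta\gamma)},\qquad\psi_{z,v}(\mu)=\varphi_{z,j(v)}(\mu)+4\big[r(v)+n(v)\cdot(\mu-v)\big].$$

The point w(λ) is a finite convex combination of points of S(x), and it does not depend on z. Put

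$$u_z(v)=\nabla\psi_{z,v}=\nabla\varphi_{z,j(v)}+4n(v)\in6U.$$

The subgradient inequality gives $\psi_{z,v}\le\varphi_{z,j(v)}$ on B. Since $|v-\lambda_{j(v)}|_D\le r(v)+\delta$, we also have

$$\psi_{z,v}(v)\ge f(x)-3\delta+2r(v).$$

Take v = λ + δγ and use $\psi_{z,v}(\lambda)\ge\psi_{z,v}(v)-6\delta|\gamma|_D$. Taking expectations and applying Jensen's inequality to r, we obtain

$$\langle z,x-w(\lambda)\rangle(\mu)\ge f(x)-9\delta+2r(\lambda)+G_z(\lambda)\cdot(\mu-\lambda)\qquad\forall\mu\in B.\tag{3.5}$$

(i) Put μ = 0 in (3.5). The left side is at most 1, while f(x) ≥ 0, 9δ < 1, and $r(\lambda)\ge|\lambda|_D-1$.

(ii) Assertion (i) gives $(2-3\delta)|\lambda|_D\le4$, so λ ∈ 3D. Since $|\mu-\lambda|_D\le1+r(\lambda)$, the right side of (3.5) is at least f(x) − 12δ.

(iii) By (F5), the set 2U splits into at most $(5/\delta)^d$ pieces of $|\cdot|_U$-diameter at most 2δ. Classify z by the pieces containing its M gradients $\nabla\varphi_{z,j}$. The term 4n(v) is independent of z, so the claim follows. □

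It remains to find a small set that contains, for every z, a point λ with $|G_z(\lambda)|_U\le3\delta$. Its image under w is then a sufficient set of test points. We give two constructions.

**Proposition 3.4.** *We have $N_C(\varepsilon)\le(520\sqrt{\theta\kappa}/\varepsilon)^{2d}$.*

*Proof.* Put t = δ/(72κ) and s = 2tδ. Averaging over translations, choose a translate Γ of $s\mathbb Z^d$ such that

$$|\Gamma\cap3D|\le s^{-d}\operatorname{vol}(3D)\le(520\sqrt{\theta\kappa}/\varepsilon)^{2d}.\tag{3.6}$$

Given λ, round its coordinates independently to adjacent grid values, preserving their means. Let λ′ and λ″ be two independent outcomes. Condition on their midpoint m and on the set I of coordinates where they differ. Then

$$\lambda'=m+t\delta\sigma_I,\qquad\lambda''=m-t\delta\sigma_I,\tag{3.7}$$

where $\sigma_I$ has independent uniform signs on I and vanishes elsewhere. Conditioning γ on its signs in I shows that $\mathbb E|\sigma_I|_D\le\sqrt{\pi/2}$. Therefore

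$$\mathbb E|\lambda'-\lambda|_D\le\mathbb E|\lambda'-\lambda''|_D\le2s.$$

Fix z. The map $\widetilde G(\lambda)=\mathbb EG_z(\lambda')$ is the multilinear interpolation of $G_z$ on Γ, so it is continuous. If $|\lambda|_D=3$, Lemma 3.3(i) gives

$$\widetilde G(\lambda)\cdot\lambda\ge2\mathbb E|\lambda'|_D-4-6\mathbb E|\lambda'-\lambda|_D\ge2-12s>0.$$

By (F4), $\widetilde G$ has a zero λ.

Consider the roundings of this zero. Conditionally on m and I, apply Lemma 2.8 to $u_z(m+\delta\,\cdot)/6$, after integrating out the Gaussian coordinates outside I. In view of (3.7),

$$\mathbb E|G_z(\lambda')|_U\le\mathbb E|G_z(\lambda')-G_z(\lambda'')|_U\le72\kappa t=\delta.$$

Thus $|G_z|_U\le\delta$ at some point of Γ. By Lemma 3.3(ii), this point lies in 3D, and w(Γ ∩ 3D) is a sufficient set of test points. Its size is bounded by (3.6). □

For orthants, the value of κ in Lemma 2.7 grows with d. The second construction eliminates κ by estimating the Jacobian determinant of $G_z$.

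**Proposition 3.5.** *We have $N_C(\varepsilon)\le(c\theta^2/\varepsilon^3)^d\log(2/\varepsilon)$.*

*Proof.* The map $G_z$ is smooth, and

$$G_z'(\lambda)=\delta^{-1}\mathbb E\big[u_z(\lambda+\delta\gamma)\gamma^{\mathsf T}\big].$$

For every orthogonal matrix O, rotational invariance gives

$$\operatorname{tr}\big(O^{\mathsf T}G_z'(\lambda)\big)=\delta^{-1}\mathbb E\big[u_z(\lambda+\delta\gamma)\cdot O\gamma\big]\le6\delta^{-1}\mathbb E|O\gamma|_D=6/\delta.$$

So the singular values of $G_z'(\lambda)$ have sum at most 6/δ. By the inequality of arithmetic and geometric means,

$$|\det G_z'(\lambda)|\le\left(\frac6{\delta d}\right)^d.\tag{3.8}$$

Let $A_z=\{\lambda\in3D:G_z(\lambda)\in\delta U\}$. For a ∈ δU and $|\lambda|_D=3$, Lemma 3.3(i) gives

$$(G_z(\lambda)-a)\cdot\lambda\ge2-3\delta>0.$$

Hence $G_z(A_z)=\delta U$ by (F4). The area formula gives $\operatorname{vol}(\delta U)\le\int_{A_z}|\det G_z'|$. With (3.4) and (3.8), this yields

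$$\frac{\operatorname{vol}A_z}{\operatorname{vol}(3D)}\ge p:=\left(\frac{\delta^2}{312\theta^2}\right)^d.$$

Choose one representative from each class in Lemma 3.3(iii), and draw N independent uniform points from 3D. The probability that they miss $A_z$ for some representative is at most $(5/\delta)^{dM}\exp(-Np)$. This is less than 1 for

$$N=1+\lfloor p^{-1}dM\log(5/\delta)\rfloor\le(c\theta^2/\varepsilon^3)^d\log(2/\varepsilon).$$

Fix a sample meeting all these sets. By Lemma 3.3(iii), every z ∈ T(x) has a sample point with $|G_z(\lambda)|_U\le3\delta$. Now apply Lemma 3.3(ii). □

**Theorem 3.6.** *Let 1 ≤ d < ∞ and 0 < ε ≤ 1.*

*(a) The estimates (1.1) hold for every cone C.*

*(b) For Lorentz cones, $(80\varepsilon)^{-2d}\le N_C(\varepsilon)\le(520/\varepsilon)^{2d}$.*

*(c) For orthants, the factor log(d+1) in (1.1) can be replaced by $(\log(2d))^{1/4}$.*

*(d) For orthants and real semidefinite cones, $N_C(\varepsilon)\le(c/\varepsilon)^{3d}\log(2/\varepsilon)$.*

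*In particular, for these three families and ε ≤ 1/160, the ratio of $\log N_C(\varepsilon)$ to $d\log(1/\varepsilon)$ lies between two positive absolute constants.*

*Proof.* The lower bound is trivial for ε ≥ 1/80. Otherwise, apply Proposition 3.2 with δ = 5ε and $\|x\|=\delta/2$. For $N<(80\varepsilon)^{-2d}$, it gives

$$f(x)-f_N(x)=5\varepsilon/2>\varepsilon L(x).$$

The upper bounds in (a)–(c) follow from Proposition 3.4 and Lemma 2.7. Assertion (d) follows from Proposition 3.5 and Lemma 2.7. Taking logarithms gives the last statement. □

## 4. Criteria and Characterizations for Finitely Tested LP Well-Posedness of (GVQVI)

For 1 ≤ d < ∞, put $\rho_N=c\log(d+1)N^{-1/(2d)}$, with c as in (1.1). For d = 0, put $\rho_N=0$. Let α denote the Kuratowski measure of noncompactness.

**Theorem 4.1.** *Let d < ∞, and let (GVQVI) be convex and uniformly bounded by L. Then, for all ε ≥ 0 and all finite N,*

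$$\Omega_i^\infty(\varepsilon)\subset\Omega_i^N(\varepsilon)\subset\Omega_i^\infty(\varepsilon+L\rho_N).\tag{4.1}$$

*Consequently:*

*(a) the problem is LP well-posed if and only if it is finitely tested LP well-posed;*

*(b) if $0<\varepsilon_n\to0$ and $N_n\to\infty$, then*

$$\lim_{n\to\infty}\alpha\big(\Omega_i^{N_n}(\varepsilon_n)\big)=\lim_{\varepsilon\downarrow0}\alpha\big(\Omega_i^\infty(\varepsilon)\big);$$

*(c) if $\operatorname{dist}(x,\bar X)\le f(x)$ for all $x\in X_0$ with x ∈ S(x), then every point of $\Omega_i^N(0)$ is within distance $L\rho_N$ of $\bar X$.*

*Proof.* We have $0\le f-f_N\le L\rho_N$. This follows from Remark 2.6 if d = 0, from Theorem 3.6 if $0<\rho_N\le1$, and from Lemma 2.4 if $\rho_N>1$. Lemma 2.4 now gives (4.1) and (c). Since $\rho_N\to0$, assertions (a) and (b) follow from (4.1) and the monotonicity of α. □

Thus the noncompactness criterion of [6, Theorem 3.3] may be applied to the larger sets $\Omega_i^{N_n}(\varepsilon_n)$ for these problems, however slowly $N_n$ grows. The distance in (c) is optimal up to a factor c log(d+1). Indeed, Proposition 3.2 with $\delta=N^{-1/(2d)}/17$ satisfies its hypothesis with L = 3, and $\Omega_i^N(0)$ contains the ball of radius $N^{-1/(2d)}/34$ about the unique solution.

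The absolute constant in Lemma 3.1 also lets us treat infinitely many criteria.

**Theorem 4.2.** *Fix C and e, and consider all convex, uniformly bounded problems with this order.*

*(a) LP well-posedness always implies finitely tested LP well-posedness if and only if d < ∞.*

*(b) For any fixed finite N, LP well-posedness always implies N-tested LP well-posedness if and only if d = 0.*

*The counterexamples can be taken in Hilbert spaces, with a unique solution and continuous compact-valued S and T.*

*Proof.* Sufficiency in both parts follows from (4.1). If 1 ≤ d < ∞, the ball just described contains a constant sequence of nonsolutions, which proves necessity in (b).

Suppose that d = ∞. For each k, choose a finite-dimensional subspace $Y_k\subset Y$ containing e such that the restrictions of B to $Y_k$ form a set $B_k$ of dimension at least k. This set is compact and convex, and all its affine functions are represented by elements of $Y_k$. These are the only properties used in Lemma 3.1.

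Apply that lemma to $B_k$ with δ = 1/32, obtaining $P_k\subset E_k$ and $\mathcal H_k$. Since $k<4^k$, its assertion (iii) holds with N = k. Scale the norm of $E_k$ so that $P_k$ lies in the ball of radius $2^{-k}$.

Let $X_1=X$ be the Hilbert sum $\mathbb R\oplus E_1\oplus E_2\oplus\cdots$. Define g, K, φ, and $z_0$ as in Proposition 3.2, and put

$$S(x)=x-\{t(1,q_1,q_2,\dots):0\le t\le1,\ q_k\in P_k\}.$$

These sets are translates of one compact convex set containing 0. For $H\in\mathcal H_k$, let $z_H$ act on the component $\mathbb R\oplus E_k$ as in Proposition 3.2.

Choose orthogonal vectors $x_k$ of norm 1/64, and set $b_k(x)=\max\{0,1-128\|x-x_k\|\}$. The supports of these functions are uniformly separated. On the support of $b_k$, define

$$T(x)=\{\phi(x)z_0+b_k(x)z_H:H\in\mathcal H_k\}.$$

Elsewhere, put $T(x)=\{\phi(x)z_0\}$. This map is continuous and has compact convex values, and L(x) ≤ 4.

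By Lemma 3.1(ii), the computation in (3.3) again gives f = φ. The problem is therefore LP well-posed, with $\bar X=\{0\}$. At $x_k$, we have $b_k=1$ and φ = δ/2, so $f_k(x_k)=0$. Thus $x_k\in\Omega_i^k(0)$, although $\{x_k\}$ has no convergent subsequence. This proves necessity in (a). Discarding the terms with k < N proves it in (b). □

**Remark 4.3.** We have not determined whether the logarithm in (1.1) can be deleted for every cone. For orthants, parts (c) and (d) of Theorem 3.6 give the optimal power of ε and the optimal type of growth in d separately. The simultaneous bound $(c/\varepsilon)^{2d}$ is proved only for Lorentz cones. The dimension of X in the lower bound grows as ε decreases, so smaller bounds are possible when that dimension is prescribed.
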